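# The Price of Instant Updates in CFR: Tight Worst-Case Regret and a Slowdown Exponential in the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Instant counterfactual regret minimization (ICFR) passes values up the game tree using the strategy it has just computed, where CFR uses the strategy it has just played. Li, Hu, Qi and Song (2019) introduced it with a claimed convergence bound below that of CFR. We determine how good a bound for ICFR can be. On every fixed decision tree, against arbitrary utility sequences with instantaneous regrets bounded by $L$, its worst-case regret lies between $(1/\sqrt2-o(1))L\Phi\sqrt T$ and $3L\Phi\sqrt T$. The explicit constant $\Phi$ is never smaller than the corresponding constant for CFR+, and can be exponentially larger in the depth.

The loss also occurs in self-play from the standard initialization. We construct auctions with $N=2^d$ bids in which the current strategy of simultaneous CFR, CFR+ and DCFR is an exact equilibrium from iteration $2d+2$ on. In one of them, the instant versions of all three methods need at least $N/2$ iterations to reach constant accuracy, with simultaneous or alternating updates and any averaging. For simultaneous ICFR and $T\ge N$, the worst-case exploitability on this tree, over bounded payoffs that may depend on $T$, is $\Theta(\sqrt{N/T})$.

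## 1. Introduction

Large two-player zero-sum games of imperfect information are commonly solved by counterfactual regret minimization (CFR; Zinkevich et al., 2007). Much of its practical speed comes from small changes to the update. CFR+ clips negative regrets and alternates between the players (Tammelin, 2014). DCFR discounts old regrets (Brown & Sandholm, 2019). DeepStack omits early iterations from the average (Moravčík et al., 2017).

Li et al. (2019) proposed a further change, called *instant updates*. Each information set updates its strategy before reporting its value to its parent. They observed faster convergence on poker instances. They also stated an average-regret bound of $|\mathcal I|(L\sqrt{|A|/T}-K)$. Here $|\mathcal I|$ is the number of information sets, $|A|$ bounds the number of actions, and $K\ge0$ is the smallest gain in value produced by a local update. This suggests that fresher values can only help.

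Several earlier results are close to this question. Burch et al. (2019) proved that a regret-matching+ update never lowers the value against the current utilities, and used this to justify alternation. Anagnostides et al. (2025) quantified that gain and showed that the norm of the regret vector is monotone. Li & Huang (2026) studied the same gain under alternation in matrix games. Chakrabarti et al. (2023) obtained an $O(1/T)$ rate for a first-order method with bottom-up block updates. For ordinary CFR, it is known that local regrets need only be weighted by the comparator's reach probabilities (Burch, 2017; Farina et al., 2019; Zhou et al., 2020). We know of no earlier lower bound for instant updates. Matrix-game examples cannot separate them from ordinary updates, because the two coincide when each player has one information set.

In this paper we show that the local gains act as a bonus. A subtree whose strategy keeps changing looks better than it is, and the player can pay for this in one subtree after another. We prove three results.

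1. **Tight regret on every tree (Theorems 1 and 2).** The regret of CFR+ is at most $LM\sqrt T$, where $M$ is a reach-weighted count of information sets. Against arbitrary utility sequences, the worst-case regret of ICFR on a fixed tree is $\Theta(L\Phi\sqrt T)$ for large $T$, with absolute constants. The quantity $\Phi$ is obtained from $M$ by replacing each reach probability by its square root. The bound of Li et al. fails for such sequences, even with $K=0$.

2. **An exponential separation in self-play (Theorems 3 and 4).** In a game of depth $O(d)$, all the instant variants of Li et al. need $2^{d-1}$ iterations to bring exploitability below $0.9$, under either update order and any averaging. Their ordinary counterparts reach an exact equilibrium in $2d+2$ simultaneous iterations. Alternating CFR+ reaches any fixed accuracy in $O(d^2)$ iterations.

3. **The exact self-play rate on that tree (Theorem 5).** With $N=2^d$, simultaneous updates and $T\ge N$, the worst-case exploitability of ICFR over bounded payoffs is $\Theta(\sqrt{N/T})$. The hard payoffs depend on $T$. This is the average-regret rate of an $N$-armed bandit (Auer et al., 2002; Audibert & Bubeck, 2009), although ICFR traverses the whole tree.

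Our games adapt the weak bigger-number game that Zhang & Sandholm (2024) used against double oracle. They also exploit two known features of regret matching+: its abrupt moves when regrets are small (Farina et al., 2023), and its cycling in rock–paper–scissors (observed by Lee et al., 2021).

## 2. Background and Notation

### 2.1. Extensive-Form Games

We consider finite zero-sum games with perfect recall and players $0$ and $1$. We omit the player index when discussing one player.

Let $\mathcal I$ be the player's information sets, and let $A(I)$ be the actions at $I$, with $|A(I)|\ge2$. Let $C(I,a)$ be the information sets whose most recent own move is $(I,a)$, and let $C_0$ be those with no earlier own move. These data form the player's **decision tree**. We write $e_a$ for a unit vector and $[\cdot]^+$ for the positive part.

### 2.2. Strategies, Regret and Exploitability

A **strategy** $\sigma$ assigns a distribution $\sigma(I)$ to each $I$. Its **reach probability** $\pi^\sigma(I)$ is the product of the player's own action probabilities on the way to $I$. A **utility vector** $g$ assigns a real number to each pair $(I,a)$, and

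$$g(\sigma)=\sum_{I,a}\pi^\sigma(I)\,\sigma(a|I)\,g(I,a).$$

Against a fixed opposing strategy, the player's expected payoff has this form up to an additive constant. Averages of strategies are taken in the coordinates $\pi^\sigma(I)\sigma(a|I)$, so payoffs are linear under averaging.

The **regret** of $\sigma^1,\dots,\sigma^T$ on $g^1,\dots,g^T$ and the **exploitability** of a profile are

$$\mathrm{Reg}^T=\max_\sigma\sum_{t=1}^T\big(g^t(\sigma)-g^t(\sigma^t)\big),\qquad 
\epsilon(\sigma_0,\sigma_1)=\tfrac12\Big(\max_{\sigma_0'}u_0(\sigma_0',\sigma_1)+\max_{\sigma_1'}u_1(\sigma_0,\sigma_1')\Big).$$

In self-play, player 0 is updated against $\sigma_1^t$ in iteration $t$. Player 1 is updated against $\sigma_0^t$ under **simultaneous** updates, and against $\sigma_0^{t+1}$ under **alternating** updates. The profile $\bar\sigma^T$ is the uniform average of $\sigma^1,\dots,\sigma^T$. Under alternation, player 0 instead averages $\sigma_0^2,\dots,\sigma_0^{T+1}$, as in Burch et al. (2019).

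## 3. Method and Theory

We first recall ICFR. We then bound its regret and show that the bound is tight on every tree.

### 3.1. Instant Updates

Start with $Q^0=0$ and with $\sigma^1$ uniform at every information set. Iteration $t$ processes the information sets from the bottom up. At $I$ it computes

$$s^t(a|I)=g^t(I,a)+\sum_{J\in C(I,a)}s^t(J),\qquad \hat s^t(I)=\sum_a\sigma^t(a|I)\,s^t(a|I), \tag{1}$$

$$q^t(a|I)=s^t(a|I)-\hat s^t(I),\qquad Q^t(I)=[Q^{t-1}(I)+q^t(I)]^+. \tag{2}$$

The next strategy is $\sigma^{t+1}(I)=Q^t(I)/\|Q^t(I)\|_1$, or uniform if $Q^t(I)=0$. **ICFR** passes up the instant value

$$s^t(I)=\sum_a\sigma^{t+1}(a|I)\,s^t(a|I). \tag{3}$$

These are equations (1)–(5) of Li et al. (2019). The **ordinary** update passes up $s^t(I)=\hat s^t(I)$ instead. We call the resulting method CFR+, whatever the update order and averaging.

Define the **gain** $\Delta^t(I)=s^t(I)-\hat s^t(I)$. It equals $\langle\sigma^{t+1}(I),q^t(I)\rangle$ for ICFR and zero for CFR+.

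As in Li et al., $L$ denotes a bound on all $|q^t(a|I)|$. In a game, $L$ may be taken to be the payoff range, since each $s^t(a|I)$ is the counterfactual value of some continuation. We abbreviate $\pi^{\sigma^t}$ to $\pi^t$.

### 3.2. An Upper Bound for ICFR

Two constants of the decision tree govern the comparison:

$$M=\max_\sigma\sum_I\pi^\sigma(I)\sqrt{|A(I)|},\qquad \Phi=\max_\sigma\sum_I\sqrt{\pi^\sigma(I)\,|A(I)|}. \tag{4}$$

They satisfy $M\le\Phi\le\sum_I\sqrt{|A(I)|}$. Each is the sum over $C_0$ of a recursively defined quantity:

$$M(I)=\sqrt{|A(I)|}+\max_a\sum_{J\in C(I,a)}M(J),\qquad
\Phi(I)=\sqrt{|A(I)|}+\Big(\sum_a\Big(\sum_{J\in C(I,a)}\Phi(J)\Big)^2\Big)^{1/2}. \tag{5}$$

The second formula follows from Cauchy–Schwarz. On a complete binary tree of depth $d$, we have $M=\Theta(d)$ and $\Phi=\Theta(2^{d/2})$.

The bound rests on two lemmas. The first is an exact form of the regret decomposition.

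**Lemma 1.** *For ICFR and CFR+, and every strategy $\sigma$,*

$$g^t(\sigma)-g^t(\sigma^t)=\sum_I\pi^\sigma(I)\langle\sigma(I),q^t(I)\rangle+\sum_I\big(\pi^t(I)-\pi^\sigma(I)\big)\Delta^t(I). \tag{6}$$

**Proof.** Substitute $g^t(I,a)=s^t(a|I)-\sum_{J\in C(I,a)}s^t(J)$ into $g^t(\sigma)$. Since $\pi^\sigma(J)=\pi^\sigma(I)\sigma(a|I)$ for $J\in C(I,a)$, we obtain

$$g^t(\sigma)=\sum_{J\in C_0}s^t(J)+\sum_I\pi^\sigma(I)\big(\langle\sigma(I),q^t(I)\rangle-\Delta^t(I)\big).$$

Subtract the same identity for $\sigma^t$, using $\langle\sigma^t(I),q^t(I)\rangle=0$. ■

The next lemma concerns one information set, which we omit from the notation. Parts (a) and (b) are forms of known facts about regret matching+ (Burch et al., 2019; Anagnostides et al., 2025; Li & Huang, 2026).

**Lemma 2.** *Let $\omega_t=\langle Q^t,q^t\rangle$, and read $0/0$ as $0$. Then:*

*(a) $\|[q^t]^+\|_2^2\le\omega_t\le\|Q^t\|_2^2-\|Q^{t-1}\|_2^2\le\|q^t\|_2^2$.*

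*(b) $\langle\sigma^{t+1},q^t\rangle=\omega_t/\|Q^t\|_1\ge0$.*

*(c) For all $\beta_1,\dots,\beta_T\in[0,1]$, $\ \sum_t\beta_t\langle\sigma^{t+1},q^t\rangle\le2L\sqrt{|A(I)|\sum_t\beta_t}$.*

**Proof.** We have $\langle Q^{t-1},q^t\rangle=0$. Put $z=Q^t-Q^{t-1}=\max(q^t,-Q^{t-1})$, so that $\omega_t=\langle z,q^t\rangle$. Where $q^t$ is positive, $z$ equals $q^t$. Elsewhere both are nonpositive. This gives the first inequality in (a).

Next, $z=q^t$ on the support of $Q^t$, and $z\ge q^t$ everywhere. Hence

$$\|Q^t\|_2^2-\|Q^{t-1}\|_2^2=\langle Q^t,z\rangle+\langle Q^{t-1},z\rangle\ge\omega_t.$$

The last inequality follows from $\|Q^t\|_2^2\le\|Q^{t-1}+q^t\|_2^2=\|Q^{t-1}\|_2^2+\|q^t\|_2^2$.

Part (b) is immediate if $Q^t\ne0$. Otherwise $Q^{t-1}=0$ by (a), so $\sigma^{t+1}=\sigma^t$ and both sides vanish.

For (c), let $S_t=\sum_{\tau\le t}\beta_\tau\omega_\tau$. By (a), $\|Q^t\|_1\ge\|Q^t\|_2\ge\sqrt{S_t}$. The sum in (c) is therefore at most $\sum_t(S_t-S_{t-1})/\sqrt{S_t}\le2\sqrt{S_T}$. Finally, $\omega_t\le L^2|A(I)|$. ■

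**Theorem 1.** *For every utility sequence on which $|q^t(a|I)|\le L$, ICFR has*

$$\mathrm{Reg}^T\le L(M+2\Phi)\sqrt T\le3L\Phi\sqrt T.$$

*In simultaneous or alternating self-play, $\epsilon(\bar\sigma^T)\le 3L(\Phi_0+\Phi_1)/(2\sqrt T)$.*

**Proof.** Sum (6) over $t$. Coordinatewise, $\sum_tq^t(I)\le Q^T(I)$, and $\|Q^T(I)\|_2\le L\sqrt{|A(I)|T}$ by Lemma 2(a). So the first term contributes at most $LM\sqrt T$.

The terms $-\pi^\sigma(I)\Delta^t(I)$ are nonpositive. Let $\nu$ be the average of $\sigma^1,\dots,\sigma^T$, so that $\sum_t\pi^t(I)=T\pi^\nu(I)$. Lemma 2(c) gives

$$\sum_I\sum_t\pi^t(I)\Delta^t(I)\le2L\sqrt T\sum_I\sqrt{\pi^\nu(I)|A(I)|}\le2L\Phi\sqrt T.$$

Under simultaneous updates, $2T\epsilon(\bar\sigma^T)=\mathrm{Reg}_0^T+\mathrm{Reg}_1^T$. Under alternation,

$$2T\epsilon(\bar\sigma^T)=\mathrm{Reg}_0^T+\mathrm{Reg}_1^T-\sum_t\big(g_0^t(\sigma_0^{t+1})-g_0^t(\sigma_0^t)\big).$$

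By (6), each term in the last sum equals $\sum_I\pi^t(I)\Delta^t(I)\ge0$. ■

For CFR+ the gains vanish, and $g^t(\sigma^{t+1})\ge g^t(\sigma^t)$ still follows from (6) and Lemma 2(b). The same proof then recovers the known bounds

$$\mathrm{Reg}^T\le LM\sqrt T,\qquad \epsilon(\bar\sigma^T)\le \frac{L(M_0+M_1)}{2\sqrt T}. \tag{7}$$

### 3.3. A Matching Lower Bound on Every Tree

**Theorem 2.** *Fix a decision tree, a number $L>0$, a strategy $\nu$ and a pure strategy $\sigma^*$. For every large $T$ there are utility vectors $g^1,\dots,g^T$ on which ICFR has $|q^t(a|I)|\le L$ and*

$$\sum_{t=1}^T\big(g^t(\sigma^*)-g^t(\sigma^t)\big)=L\sqrt T\,\Big(\sum_I\big(2-\pi^{\sigma^*}(I)\big)\sqrt{(|A(I)|-1)\,\pi^\nu(I)}+o(1)\Big). \tag{8}$$

*In particular, the worst-case regret is at least $(1/\sqrt2-o(1))L\Phi\sqrt T$.*

**Proof.** By scaling, take $L=1$. Implied constants may depend on the tree and on $\nu$.

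We may prescribe each $q^t(I)$ to be any vector orthogonal to $\sigma^t(I)$. To do so, define $g^t(I,a)=q^t(a|I)-\sum_{J\in C(I,a)}s^t(J)$ from the bottom up. Prescribing $q^t(I)=0$ leaves $I$ idle.

Put $k=|A(I)|-1$. We use two moves, each starting from a state $Q(I)=\rho e_a$ with $\rho\ge1$.

*Pumping.* A pump of amplitude $\alpha$ takes two iterations. It prescribes first $q=\alpha(\mathbf 1-e_a)$ and then $q=(k\alpha^2/\rho)e_a-\alpha(\mathbf 1-e_a)$. Each vector is orthogonal to the current $Q$, and the final state is $(\rho+k\alpha^2/\rho)e_a$.

Amplitude $k^{-1/2}$ always respects $\|q\|_\infty\le1$. A *full* pump has $\alpha=1$ and respects this bound when $\rho\ge k$. It raises $\rho^2$ by $2k+k^2/\rho^2$. Its two gains are $k/(\rho+k)$ and $k/\rho$, so their sum is twice the increase of $\rho$, up to $O(\rho^{-2})$.

*Turning.* To move from action $a$ to action $b$, put $m=\lceil4\rho\rceil$ and $\theta=\pi/(2m)$. For $m$ iterations prescribe $q=(\tan\theta)Q^\perp$, where $Q^\perp$ is $Q$ rotated by the right angle that takes $e_a$ to $e_b$. Each step rotates $Q$ by $\theta$ and divides its length by $\cos\theta$.

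Since $\cos^m\theta\ge1-2/m\ge1/2$, the final state is $\rho'e_b$ with $\rho\le\rho'\le\rho+1$. Since $\tan\theta\le2/m$, every step has $\|q\|_2\le1$. By Lemma 2, the gains of a turn total at most $m/\rho\le5$.

*The schedule.* In iteration 1, prescribe $q=e_a-e_{a'}$ with $a\ne a'$ at every information set. This gives $Q=e_a$, and no clipping occurs afterwards. Use $O(1)$ pumps of amplitude $k^{-1/2}$ to reach $\rho\ge k$ everywhere.

Write $\nu$ as a mixture of pure strategies $\nu'$ with weights $P(\nu')$. For each $\nu'$ in turn, do the following.

1. Turn every information set to its action under $\nu'$, letting it idle once it is there.
2. Perform $\lfloor P(\nu')T'/2\rfloor$ full pumps in parallel at all information sets reached by $\nu'$, while the others idle.

Finally, turn every information set to its action under $\sigma^*$, and idle until time $T$. For $T'\le T$, all lengths $\rho$ are $O(\sqrt T)$, so the turns take $O(\sqrt T)$ iterations in total. We can therefore take $T'=T-O(\sqrt T)$.

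*The regret.* Information set $I$ receives $\pi^\nu(I)T/2+O(\sqrt T)$ full pumps and $O(1)$ turns. Before its $j$th full pump, $\rho^2\ge j$. Its final length $\rho_I$ and its total gain thus satisfy

$$\rho_I=\sqrt{k\,\pi^\nu(I)\,T}+o(\sqrt T),\qquad \sum_t\Delta^t(I)=2\rho_I+O(\log T).$$

Every ancestor of $I$ has had at least as many full pumps as $I$. During the $j$th full pump at $I$, we therefore have $\pi^t(I)=1-O(j^{-1/2})$ and $\Delta^t(I)=O(j^{-1/2})$. Hence

$$\sum_t\pi^t(I)\Delta^t(I)=2\rho_I+O(\log T).$$

Also $\sum_t\langle\sigma^*(I),q^t(I)\rangle=\rho_I+O(1)$, because only iteration 1 clips. Summing (6) gives $\sum_I(2-\pi^{\sigma^*}(I))\rho_I+O(\log T)$, which is (8).

For the last claim, let $\nu$ attain $\Phi$ and use $|A(I)|-1\ge|A(I)|/2$. ■

**Remark.** Take two binary information sets in series. Let $\nu$ reach the second, and let $\sigma^*$ avoid it. Then (8) gives average regret at least $(3-o(1))L/\sqrt T$, whereas Theorem 2 of Li et al. gives at most $2\sqrt2L/\sqrt T$. These utility vectors lie in a fixed cube, so an opponent who secretly randomizes over its vertices can produce them.

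The proof of Li et al. uses no property of the opponent. Its gap is that it treats the instant value at the root as the payoff of $\sigma^t$, although this value is the payoff of $\sigma^{t+1}$. That omits the term $\sum_I\pi^t(I)\Delta^t(I)$ in (6), which is the source of $\Phi$.

## 4. Hybrid CFR Variants

### 4.1. Discounting and Skipping

Li et al. also combine instant updates with other local rules and averaging schemes. We treat these together.

A **discounted rule** keeps a vector $R^t$ at each information set, with $R^0=0$. To obtain $R^t$, it multiplies the positive entries of $R^{t-1}$ by $\xi_t^+\in(0,1]$ and the negative entries by $\xi_t^-\in[0,1]$, and then adds $q^t$. It plays $\sigma^{t+1}\propto[R^t]^+$, or uniformly if $[R^t]^+=0$. Both players use the same rule.

CFR is the case $\xi^+=\xi^-=1$, and CFR+ is the case $\xi^+=1$, $\xi^-=0$. DCFR and its clipped version DCFR+ are also included. Each rule has an ordinary version and an instant version, the latter using (3). The instant versions include ICFR, ICFR+, IDCFR and IDCFR+.

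A **weighted average** is any convex combination of a player's iterates. This covers linear and quadratic weights, skipping of early iterations, and the last iterate.

### 4.2. Information Sets with Two Actions

Call the two actions $\mathrm{lo}$ and $\mathrm{hi}$, and put $D_t=s^t(\mathrm{hi}|I)-s^t(\mathrm{lo}|I)$. Then

$$q^t(\mathrm{lo})=-\sigma^t(\mathrm{hi})D_t,\qquad q^t(\mathrm{hi})=\sigma^t(\mathrm{lo})D_t.$$

If an action is played surely and has at least the value of the other, it is played surely in the next iteration too. Under rule (2), the vector $Q$ is then unchanged.

**Lemma 3.** *Every discounted rule has the following properties.*

*(a) If $D_\tau<0$ for all $\tau\le t$, then $\sigma^{t+1}(\mathrm{lo})=1$.*

*(b) Let $\eta>0$, and suppose $D_\tau\ge-\eta$ for all $\tau\le t$. Then $\sigma^{t+1}(\mathrm{lo})D_t\le4t\eta$.*

*(c) Suppose in (b) that also $D_t>4t\eta$. Then $\sigma^{t+1}(\mathrm{lo})<1/2$. If moreover $\sigma^t(\mathrm{lo})<1/2$, then $\sigma^{t+1}(\mathrm{lo})=0$.*

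**Proof.** In (a), $R^1(\mathrm{lo})>0>R^1(\mathrm{hi})$, and the observation above applies from then on.

Part (b) is trivial if $D_t\le4t\eta$, so assume $D_t>4t\eta$. Discounting moves entries toward zero. Hence $R^\tau(\mathrm{lo})\le\tau\eta$ and $R^\tau(\mathrm{hi})\ge-\tau\eta$ for $\tau\le t$.

If $\sigma^t(\mathrm{lo})<1/2$, then $R^{t-1}(\mathrm{hi})>0$, and so $R^t(\mathrm{hi})>0$. Also $R^t(\mathrm{lo})\le t\eta-D_t/2<0$. Thus $\sigma^{t+1}(\mathrm{lo})=0$.

Otherwise $R^t(\mathrm{hi})\ge D_t/2-t\eta>0$. Thus $\sigma^{t+1}(\mathrm{lo})\le2t\eta/D_t<1/2$. Both (b) and (c) follow. ■

## 5. Self-Play Examples

Theorem 2 lets an adversary choose the utilities. We now give games in which the loss arises between two copies of the algorithm, each starting with zero regrets and uniform play.

### 5.1. Game Rules

Let $d\ge2$ and $N=2^d$. Neither player observes any move of the other. Each player acts as follows.

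1. The player passes or enters.
2. After entering, the player chooses a bid $b\in\{0,\dots,N-1\}$ one bit at a time, most significant bit first.
3. The player then chooses a throw $r\in\{1,2,3\}$.

We call the binary decisions in step 2 **gates**, with actions $\mathrm{lo}$ and $\mathrm{hi}$. For $1\le m\le N-1$, **gate $m$** is the gate at which bids $m-1$ and $m$ separate. The information set following bid $b$ is its **throw set**.

Each player has $2N$ information sets. By (5),

$$M=\sqrt2(d+1)+\sqrt3,\qquad \Phi=(2+\sqrt2+\sqrt3)\sqrt N-2\le6\sqrt N. \tag{9}$$

An **auction** on this tree is specified by:

- a prize $p\in(0,1]$, from which we define $\gamma=p/(8N)$;
- a nondecreasing price $c:\{0,\dots,N-1\}\to[0,\gamma]$;
- an opening price $\ell:\{0,\dots,N-1\}\to[0,\gamma]$;
- a set $E\subseteq\{1,\dots,N-2\}$ of bids at which ties are settled by rock–paper–scissors.

Let $B$ be the antisymmetric matrix with $By=(y_3-y_2,\ y_1-y_3,\ y_2-y_1)$. Put

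$$W(b,b')=p\,\mathrm{sgn}(b-b')-c(b)+c(b').$$

The payoff $U$ is antisymmetric and is determined by

$$U\big((b,r),(b',r')\big)=W(b,b')+\mathbf 1\{b=b'\in E\}\,B_{rr'},$$

$$U\big((b,r),\mathrm{pass}\big)=3+3\cdot\mathbf 1\{r=1\}-2\ell(b)-\frac1N\sum_{b'}W(b,b').$$

The first expression lies in $[-1,1]$ and the second in $(1,7]$, so we may take $L=14$. The option to pass serves only to control the first iteration. We will use four facts.

**(F1)** Every pair $(b,r)$ strictly dominates passing. By Lemma 3(a), no method of Section 4 passes after its first update.

**(F2)** Against the initial uniform strategy, $(b,r)$ earns $\frac32+\frac32\mathbf 1\{r=1\}-\ell(b)$. A first update against that strategy gives the throw set of $b$ the positive regret vector $e_1$, ordinary value $2-\ell(b)$ and instant value $3-\ell(b)$.

**(F3)** If both players surely bid $N-1$, the profile is an exact equilibrium.

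**(F4)** Suppose each player averages the initial strategy with strategies that surely bid below $N-1$. Then exploitability is at least $p-\gamma>0.9p$, because $(N-1,1)$ earns at least $p-\gamma$ against each strategy in the average.

### 5.2. Comparison Results

Ordinary updates solve every auction quickly. Under either update order, (7) and (9) give $\epsilon(\bar\sigma^T)=O(d/\sqrt T)$ for CFR+. Under simultaneous updates, ordinary methods settle one bit every two iterations.

**Theorem 3.** *In every auction, the ordinary version of every discounted rule, with simultaneous updates, has $\epsilon(\sigma^t)=0$ for all $t\ge2d+2$.*

**Proof.** By symmetry, the two players have the same iterates. By (F2), every gate has $D_1\ge-\gamma$.

Let $t\ge2$. Throws contribute nothing to ordinary values, since $y^\top By=0$. Consider a gate whose two subtrees contain the opposing bid with probabilities $x_{\rm lo}$ and $x_{\rm hi}$. An opposing bid outside both subtrees affects the expected prize of both actions equally. When both players bid within the same subtree, their bids are identically distributed, so the expected prize is zero. Therefore

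$$D_t\ge p(x_{\rm lo}+x_{\rm hi})-\gamma.$$

Thus Lemma 3 applies at every gate with $\eta=\gamma$. At a gate reached surely, $D_t\ge(8N-1)\gamma$, which exceeds $4t\gamma$ for $t\le2d+1$.

By (F1), the first gate is reached surely from iteration 2 on. Suppose the $j$th gate on the path to $N-1$ is reached surely from iteration $2j$ on. Apply Lemma 3(c) in iterations $2j$ and $2j+1$. The gate plays $\mathrm{hi}$ surely in $\sigma^{2j+2}$, and continues to do so because $D_t>0$. Induction on $j\le d$ and (F3) finish the proof. ■

Instant updates can instead be made to count through the bids. The lower gates adjust their bid before reporting a value, so the upper gates have no reason to move.

**Theorem 4.** *For every $d\ge2$ there is an auction with the following property. Run the instant version of any discounted rule, with simultaneous or alternating updates, for $T<2^{d-1}$ iterations. Then every profile of weighted averages of $\sigma^1,\dots,\sigma^{T+1}$ has exploitability greater than $0.9$.*

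**Proof.** Write $b=\sum_{h=1}^db_h2^{h-1}$ in binary, and put $\delta_h=(20N)^{h-d-1}$. Take

$$p=1,\qquad E=\emptyset,\qquad c(b)=\ell(b)=\sum_{h=1}^d\delta_hb_h.$$

This price is increasing and is at most $1/(20N-1)\le\gamma$.

Fix a player. Let $j_t$ be the largest bid used by the opposing strategies faced in iterations $1,\dots,t$, not counting the initial uniform strategy. Put $j_t=-1$ if there is none. By (F1) and (F2), there is a number $V_t$ such that the throw set of $b$ has instant value at most $V_t-c(b)$, with equality when $b>j_t$.

A *node* is a gate or a throw set. Throw sets have height 0, and a gate that chooses bit $b_h$ has height $h$. Let $b_v$ be the smallest bid under node $v$, and define its shortfall by

$$f_t(v)=V_t-c(b_v)-s^t(v)\ge0.$$

Call $v$ *live at $t$* if some bid under it exceeds $j_t$. A node live at $t$ is live at all earlier times.

We claim that, for $t\le N$, a live node of height $h$ has $f_t(v)\le\delta_{h+1}/2$. We use induction on $h$. At height 0 the shortfall is zero.

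A gate $v$ of height $h$ with children $v_{\rm lo},v_{\rm hi}$ satisfies

$$D_\tau=-\delta_h-f_\tau(v_{\rm hi})+f_\tau(v_{\rm lo}). \tag{10}$$

If $v$ is live at $t$, so is $v_{\rm hi}$. By induction, $D_\tau\ge-2\delta_h$ for all $\tau\le t$. Since $s^t(v)=s^t(v_{\rm hi})-\sigma^{t+1}(\mathrm{lo}|v)D_t$, Lemma 3(b) gives

$$f_t(v)\le\delta_h+\tfrac12\delta_h+8t\delta_h\le10N\delta_h=\tfrac12\delta_{h+1}.$$

This proves the claim.

If $v_{\rm lo}$ is live at $t\le N$, the claim and (10) give $D_\tau\le-\delta_h/2$ for all $\tau\le t$. By Lemma 3(a), the gate then plays $\mathrm{lo}$ surely in $\sigma^{t+1}$.

A bid $b\ge j_t+2$ requires $\mathrm{hi}$ at gate $b$. The low child of that gate contains $b-1$ and is live. Hence $\sigma^{t+1}$ bids at most $j_t+1$.

By induction on $t$, under either update order, $\sigma_0^{t+1}$ bids at most $2t-2$ and $\sigma_1^{t+1}$ bids at most $2t-1$. For $t\le T<N/2$, both bounds are below $N-1$. Now apply (F4). ■

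For ICFR the order $2^d$ is optimal. By Theorem 1 and (9), $O(N)$ iterations suffice for any fixed accuracy, under either update order.

### 5.3. The Exact Rate under Simultaneous Updates

To match Theorem 1 in both $N$ and $T$, we make ICFR stay at each bid for $\Omega(1/p^2)$ iterations. The tie-break game has expected payoff zero in symmetric play. For a long time, however, its gain exceeds the prize for moving on.

Fix $w\in[0.99,1]$. Put $w_1=w$ and $w_\tau=1$ for $\tau\ge2$. Starting from $Z_0=e_1$, define

$$y_\tau=\frac{Z_{\tau-1}}{\|Z_{\tau-1}\|_1},\qquad Z_\tau=[Z_{\tau-1}+w_\tau By_\tau]^+,\qquad \lambda_\tau=w_\tau\,y_{\tau+1}^\top By_\tau. \tag{11}$$

This is rule (2) in symmetric rock–paper–scissors, with the first round scaled by $w$. The numbers $\lambda_\tau$ are its gains.

**Lemma 4.** *We have $\lambda_1>2/5$ and $\lambda_\tau\ge1/(14\sqrt\tau)$ for all $\tau$. Moreover, $\lambda_\tau\to0$.*

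**Proof.** Since $Z_1=(1,w,0)$, we have $\lambda_1=w^2/(1+w)>2/5$. The one-step statements of Lemma 2(a) and (b) apply to (11), so $\|Z_\tau\|_2$ is nondecreasing.

We claim that $\|Z_\tau\|_1^2\le2\|Z_\tau\|_2^2$ for all $\tau$. If $Z_\tau$ has a zero coordinate, this is Cauchy–Schwarz. Otherwise the step did not clip, and $\|Z_\tau\|_1=\|Z_{\tau-1}\|_1$ because $\mathbf 1^\top B=0$. The claim then follows by induction.

For $\tau\ge2$, put $q=By_\tau$. By the claim,

$$\|q\|_2^2=3\|y_\tau\|_2^2-1\in[1/2,2].$$

The three entries of $q$ sum to zero, so $\|[-q]^+\|_2^2\le\|[q]^+\|_1^2\le2\|[q]^+\|_2^2$. Thus $\|[q]^+\|_2^2\ge1/6$, and Lemma 2 gives

$$\frac1{6\|Z_\tau\|_1}\le\lambda_\tau\le\frac2{\|Z_\tau\|_1},\qquad \frac{\tau-1}6\le\|Z_\tau\|_2^2\le1+2\tau.$$

These bounds show that $\lambda_\tau\to0$. They also give $\|Z_\tau\|_1^2\le2+4\tau\le5\tau$, and the lower bound follows from $6\sqrt5<14$. ■

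**Theorem 5.** *For every $N=2^d\ge4$ and $T\ge N$, there is an auction in which every profile of weighted averages of the iterates $\sigma^1,\dots,\sigma^{T+1}$ of simultaneous ICFR has exploitability at least*

$$\tfrac1{25}\sqrt{N/T}.$$

*Conversely, in every zero-sum game on this tree with payoffs in $[-7,7]$, ICFR has $\epsilon(\bar\sigma^T)\le252\sqrt{N/T}$.*

**Proof.** The upper bound follows from Theorem 1 and (9). For the lower bound we track the run exactly.

*Parameters.* Take $E=\{1,\dots,N-2\}$ and

$$p=\frac1{14}\sqrt{\frac{N-2}T},\qquad \delta=\frac p{8N^2},\qquad c(b)=\delta b,\qquad w=\frac p{p+\delta}.$$

Then $p\le1/14$ and $1-w<1/128$. Let $n$ be the first index with $\lambda_n<p-\delta$. By Lemma 4 it exists, $n\ge2$, and

$$n>\frac1{196p^2}=\frac T{N-2}. \tag{12}$$

Put $\mu_1=p-\delta$ and $\mu_m=p-\delta-\lambda_n$ for $m\ge2$. Put $\kappa_m=\mu_m\delta/p$. Then

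$$0<\kappa_m<\delta,\qquad \frac{\mu_m}{\kappa_m+\mu_m}=w,\qquad (1-w)\mu_m<\delta. \tag{13}$$

Let $\ell(b)=2\sum_m\kappa_m$, where the sum is over the gates at which $b$ takes $\mathrm{hi}$. We have $\ell\le2d\delta\le\gamma$ and $c\le\gamma$, so these data define an auction.

*Two kinds of state.* The two players always have identical states, and by (F1) they enter from iteration 2 on. We write a gate's regret vector in the order $(\mathrm{lo},\mathrm{hi})$. Both kinds of state require that, for every $m>k$, gate $m$ has $Q=(\kappa_m,0)$ and the throw set of $m$ has $Q=e_1$.

- The state is *settled at $k$* if, in addition, every gate at which $k$ takes $\mathrm{hi}$ plays $\mathrm{hi}$ surely. The bid is then $k$.
- The state is *arriving at $k$* if, in addition, gate $k$ has $Q=(\kappa_k,\mu_k)$, the throw set of $k$ has $Q=e_1$, and every other gate at which $k$ or $k-1$ takes $\mathrm{hi}$ plays $\mathrm{hi}$ surely. The bid is then $k$ with probability $w$, and $k-1$ otherwise.

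In iteration 1, apply (F2) from the bottom up. Gate $m$ has $D_1=-2\kappa_m$, receives $Q=(\kappa_m,0)$, and passes up the value of its smallest bid. So the state that produces $\sigma^2$ is settled at 0.

In later iterations, let $v(b)$ be the instant value of the throw set of $b$, minus the opponent's expected price. This shift is common to all bids and does not affect any regret. Every gate passes up a convex combination of the values $v(b)$ beneath it.

In either kind of state, $v(b)=p-\delta b$ for $b>k$. The throw sets of these bids see equal action values and do not change. A gate with only such bids beneath it does not change either, and passes up the value of its smallest bid. Every other gate $m>k$ lies on the path to $k$. It remains to follow that path in three cases.

*Case 1: arriving at $k$, where $1\le k\le N-2$.* The throw set of $k$ moves to $Z_1$, and

$$v(k)=(1-w)p+\lambda_1-\delta k>1/3.$$

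For $b<k$ we have $v(b)\le1-w$. Hence every bid other than $k$ has value at most $1/14$.

The path gates below gate $k$ are unchanged and pass up $v(k)$. Gate $k$ therefore has $D_t>1/4$. Since $wD_t>\kappa_k$, it now plays $\mathrm{hi}$ surely and passes up $v(k)$. The path gates above it are unchanged. The new state is settled at $k$, with throw state $Z_1$.

*Case 2: settled at $k$, where $1\le k\le N-2$, with throw state $Z_{\tau-1}$ and $2\le\tau<n$.* We have $v(k)=\lambda_\tau-\delta k$, and $v(b)=-p-\delta b$ for $b<k$. Since $\lambda_\tau\ge p-\delta$, bid $k$ has the largest value. No gate on its path changes. The state remains settled at $k$, with throw state $Z_\tau$.

*Case 3: settled at $k=0$, or settled at $1\le k\le N-2$ with throw state $Z_{n-1}$.* Now $v(k+1)-v(k)=\mu_{k+1}$. Also $v(k)\ge-\delta k>-p\ge v(b)$ for $b<k$.

The gates on the path to $k$ below gate $k+1$ have only bids at most $k$ beneath them. They are unchanged and pass up $v(k)$. The high child of gate $k+1$ passes up $v(k+1)$. That gate therefore moves from $(\kappa_{k+1},0)$ to $(\kappa_{k+1},\mu_{k+1})$. By (13), it passes up

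$$v(k+1)-(1-w)\mu_{k+1}>p-\delta(k+2).$$

Every bid outside its subtree is below $k$ or at least $k+2$, and so has a smaller value. Its ancestor gates are therefore unchanged. The new state is arriving at $k+1$.

*Counting iterations.* The state that produces $\sigma^3$ is arriving at 1. Going from arrival at $k$ to arrival at $k+1$ takes exactly $n$ iterations. After the initial strategy, bid $N-1$ is thus first used in $\sigma^{3+(N-2)n}$. By (12), this index exceeds $T+1$.

By (F4) and $N-2\ge N/2$, exploitability is at least

$$0.9p\ge\frac{0.9}{14\sqrt2}\sqrt{N/T}\ge\frac1{25}\sqrt{N/T}.\qquad ■$$

Theorem 3 applies to these auctions as well. For $d=2$ and each small $\varepsilon$, this gives a game on one fixed tree in which simultaneous CFR+ plays an exact equilibrium from iteration 6 on, while simultaneous ICFR needs $\Omega(1/\varepsilon^2)$ iterations to reach exploitability $\varepsilon$.

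## 6. Conclusion

ICFR converges under both update orders, but its worst-case regret is governed by $\Phi$, where the bound for CFR+ has $M$. Against arbitrary utility sequences, our bound cannot be improved asymptotically by more than a factor $3\sqrt2$ on any tree. The gap between $\Phi$ and $M$ also appears in self-play. There it causes a slowdown exponential in the depth, which alternation, discounting and skipping do not remove.

These worst-case results are consistent with the speedups that Li et al. measured on poker. Our self-play examples assume exact arithmetic and use small price differences. For alternating ICFR on the auction tree, we have determined the dependence on $N$ at constant accuracy. Its exact dependence on the accuracy remains open.
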